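\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{setup}[theorem]{Setup}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hy}{\widehat{y}}

\title{Room to Memorize:\\ A Short Proof of When Memorization Hurts Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Bayat et al.\ (2025) says that logistic regression learns a core feature when example-specific noise vanishes, and predicts a spurious attribute when that noise can be used for memorization.
As printed, the theorem is false: with $n$ examples and $d$ noise dimensions, its condition $d\gg\log n$ does not suffice.
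We show that, under its other hypotheses, the spurious conclusion holds \textit{if and only if} $d\gg n$.
We also find the exact condition for convergence to the core classifier.
All three parts of the corrected theorem, and both converses, follow from two short lemmas, one based on Jensen's inequality and one on Chebyshev's sum inequality.
The only imported result is the textbook bound on the singular values of a Gaussian matrix.
\end{abstract}

\section{Introduction}

A pupil who has learned to write ``$i$ before $e$'' soon meets words that break the rule.
She can look for a better rule, or she can keep this one and list the offending words in a notebook.
The second strategy works on every word she has seen, but it needs a line of the notebook for each exception.

A linear classifier has the same choice.
It can learn the feature that determines the label, or it can follow a spurious feature and store the exceptions in noise coordinates \citep{sagawa,puli}.
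Theorem~2.2 of \citet{bayat} describes both outcomes for Empirical Risk Minimization (ERM) with the logistic loss.
Its proof derives fixed-point equations for the dual weights, argues that these weights cluster around four values, and takes the decisive inequality from a theorem of \citet{puli}.
\textit{How much do we really need to know about the dual weights?}

It is enough to know their order: an example with a smaller margin has a larger weight.
Our contributions are as follows.
\begin{itemize}
\item \textit{A short proof.}
Comparing ERM with one multiple of the core classifier gives the claims on training accuracy and on vanishing noise.
The order of the dual weights gives the claim on the spurious feature.
We solve no fixed-point equations, estimate no individual dual weight, and use no max-margin theory.
\item \textit{The exact range of the theorem.}
The printed statement has a counterexample, so it cannot be proved word for word.
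We keep all of its conclusions and replace its conditions on the dimension by conditions that are necessary as well as sufficient.
\end{itemize}

\section{The Role of Dimension in Memorization under ERM}

\paragraph{Problem Setup.}
Given independent training examples $(x_i,y_i)_{i=1}^n$ with $y_i\in\{\pm1\}$, and $\lambda>0$, let $\hw$ be the unique minimizer of
\begin{equation}
\mathcal{L}(w)=\frac1n\sum_{i=1}^n \ell(y_ix_i^\top w)+\frac\lambda2\|w\|^2,
\qquad \ell(u)=\log(1+e^{-u}).
\end{equation}
The learned classifier is $\hy(x)=\operatorname{sign}(x^\top\hw)$, with a fixed rule for ties.

\subsection{Relying on the Spurious Feature Takes Many Dimensions}

\begin{setup}[Core, spurious and example-specific features]\label{setup}
The label $y$ is uniform on $\{\pm1\}$, and the attribute is $a=sy$ for an independent sign $s$.
In training, $\PP(s=1)=\rho$ for a fixed $\rho\in(1/2,1)$. At test time, $\PP(s=1)=1/2$.
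The input is
\[
x=(y,\ \gamma a,\ \epsilon)\in\mathbb{R}^{d+2},\qquad \epsilon\sim\mathcal{N}(0,\sigma^2I_d)\ \text{ independent of }(y,a).
\]
The parameters $d,\sigma,\gamma,\lambda$ may depend on $n$.
\end{setup}

This is the model for which \citet{bayat} give their proof.
Their setup also mentions noise on the first two coordinates, which their proof sets to zero; we treat it in Appendix~\ref{app:noisy}.
Write $\hw=(\hw_y,\hw_a,\hw_\epsilon)$ and $e_1=(1,0,\dots,0)$, and define
\[
T:=\sigma^2d/n .
\]

\paragraph{Illustrative Scenarios.}
If the noise vectors were orthogonal, raising the margin of one example by $1$ would cost a squared norm of about $1/(\sigma^2d)$.
Doing so for the whole minority $\{i:a_i\ne y_i\}$ would cost on the order of $1/T$.
A unit margin costs $1$ through the core feature and $1/\gamma^2$ through the spurious one. This suggests two regimes.
\begin{enumerate}
\item \textit{\textbf{Small $T$ $\Rightarrow$ Memorization is expensive $\Rightarrow$ ERM uses the core feature.}}
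\item \textit{\textbf{Large $T$ and $\gamma$ $\Rightarrow$ Memorization is cheap $\Rightarrow$ ERM uses the spurious feature.}}
\end{enumerate}
The second regime depends on the noise vectors being nearly orthogonal as a family, and not merely in pairs.

\paragraph{Theoretical Analysis.}
Below, $(x,y,a)$ is an independent test example, and probabilities are over both it and the training set.
The whole proof is in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm}
In Setup~\ref{setup}, let $n\to\infty$ and $\lambda\to0^+$.
\begin{enumerate}
\setcounter{enumi}{-1}
\item \textbf{Training accuracy.} On every training set, the fraction of misclassified examples is at most $\lambda(2+\log^2(1/\lambda))$. In particular,
\[
\PP\big(\hy(x_i)=y_i\big)\to1\quad\text{for every training index } i.
\]
\item \textbf{Vanishing example-specific features.} Suppose $\sigma\to0$. Then $\hw/\|\hw\|\to e_1$ in probability if and only if $T\to0$. In that case, $\gamma\hw_a/\hw_y\to0$ in probability and
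\[
\PP\big(\hy(x)=y\big)\to1 .
\]
\item \textbf{Persistent example-specific features.} Suppose $\sigma$ is bounded away from zero and $\gamma^2\ge T$. Then
\[
\PP\big(\hy(x)=a\big)\to1\quad\text{if and only if}\quad d/n\to\infty .
\]
\end{enumerate}
More generally, the limits in part 1 hold whenever $\sigma$ is bounded and $T\to0$. The limit in part 2 holds whenever $d/n\to\infty$ and $\gamma^2\ge T\to\infty$.
\end{theorem}

\section{The Original Statement: What Holds, What Fails, and Why}

\citet{bayat} assume $\lambda\to0^+$, $\lambda\sqrt n\to\infty$ and $\rho>0.501$.
They claim part 0 with no further condition, and the conclusions of part 1 whenever $\sigma\to0$.
They claim the limit in part 2 whenever $\sigma$ is bounded away from zero, $\gamma\gg\sigma\sqrt{d/(\rho n)}$ and $d\gg\log n$.

\paragraph{What holds.}
Part 0 holds as displayed there, for each training example. (Appendix~\ref{app:all} shows that the quantifier cannot be moved inside the probability.)
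Part 1 holds as stated when $d$ is fixed, and even when $d=O(n)$, since then $\sigma\to0$ gives $T\to0$.
Their condition on $\gamma$ implies $\gamma^2\ge T$ for large $n$, so Theorem~\ref{thm} covers every instance of their part 2 in Setup~\ref{setup} that is true.
The assumption $\lambda\sqrt n\to\infty$ is never needed.

\paragraph{What fails.}
Take $\rho=0.9$ and $\lambda=n^{-1/4}$.
\begin{itemize}
\item Let $\sigma=1$, $\gamma=5$ and $d=\lceil\sqrt n\rceil$. Every printed hypothesis of part 2 holds. But $T\to0$, so $\PP(\hy(x)=y)\to1$, and hence $\PP(\hy(x)=a)\to1/2$.
\item Let $\sigma=n^{-1/2}$, $\gamma=n$ and $d=n^3$. Then $\sigma\to0$, but $d/n\to\infty$ and $\gamma^2\ge T=n$. So $\PP(\hy(x)=a)\to1$, and hence $\PP(\hy(x)=y)\to1/2$. Part 1 therefore needs a restriction when $d$ grows.
\end{itemize}
The endpoint $\rho=1$ must also be excluded. There $\gamma\hw_a=\gamma^2\hw_y$, so part 1 fails for $\gamma>1$ even when $\sigma=0$.

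\paragraph{Why.}
The last step of the original proof invokes Theorem~1 of \citet{puli}.
That theorem requires $d\ge C_1k\log(3n)$, where $k\approx(1-\rho)n$ is the size of the minority, and the factor $k$ is lost in the application.
Earlier, the cross terms between noise vectors are discarded using $\|\alpha\|\sqrt n\le\lambda$ for the dual vector $\alpha$, although the bound established is $\|\alpha\|\sqrt n\le1/\lambda$.

\section{Related Work}

\paragraph{Memorization and Spurious Correlations.}
The model, and the idea of pricing memorization by its norm, go back to \citet{sagawa}.
The closest result to part 2 is Theorem~1 of \citet{puli}.
For $\sigma=1$, it uses convex duality to show that the max-margin classifier has $\gamma w_a>w_y$ when $k<n/10$, $d\ge C_1k\log(3n)$ and $\gamma>C_2\sqrt{d/k}$.
It allows $k=o(n)$, which we do not consider. Its conclusion bounds the minority accuracy by $1/2$, whereas part 2 needs that accuracy to vanish.
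\citet{li} shows that, with only the two unscaled features, the population ridge-logistic minimizer gives more weight to a perfect core feature; this is a noiseless counterpart of part 1.
\citet{behnia} and \citet{lai24} bound group errors in related Gaussian mixtures.
We know of no earlier correction or second proof of the theorem of \citet{bayat}.

\paragraph{Controlling the Dual Weights.}
\citet{chatterji} bound the ratio of the losses of any two examples, for $d\gtrsim n^2\log n$.
Another approach identifies the max-margin classifier with the least-squares interpolant, which for isotropic data requires $d\gtrsim n\log n$ \citep{ardeshir}.
Nearest to our method, \citet{lai23} obtain an approximate identification for general losses by a sensitivity analysis of the dual problem.
We use only the sign of the covariance between dual weights and margins.
That sign is Chebyshev's sum inequality \citep[\S2.17]{hlp}.
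The expansion of $\hw$ in the training points is standard, and it is also where \citet{bayat} begin.

\paragraph{Comparison with a Separator.}
Evaluating the logistic objective at a multiple of a known separator is a standard device in the study of implicit bias \citep{rosset,ji}.
We combine it with Jensen's inequality inside each group.

\section{Conclusion}

The mechanism described by \citet{bayat} is real, and two elementary inequalities account for it.
When $\sigma^2d\ll n$ and $\sigma$ is bounded, the average margins of the two groups force almost all of the norm onto the core feature.
When $d\gg n$ and $\gamma^2\ge\sigma^2d/n\gg1$, the order of the dual weights forces the spurious feature to dominate.
We have not determined the limiting accuracy between these regimes, for example when $d/n$ and $\sigma$ are both constant.

\appendix

\section{Proof of Theorem \ref{thm}}\label{app:proof}

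\begin{mdframed}
\textbf{Notation.}
Put $s_i=a_iy_i$, $\xi_i=y_i\epsilon_i$ and $z_i=y_ix_i=(1,\gamma s_i,\xi_i)$.
The $\xi_i$ are i.i.d.\ $\mathcal N(0,\sigma^2I_d)$ and independent of the $s_i$.
With $c=\hw_y$, $b=\gamma\hw_a$ and $\theta=\hw_\epsilon$, the training margins and the test margin are
\begin{equation}\label{eq:margins}
M_i=c+bs_i+\theta^\top\xi_i,
\qquad
yx^\top\hw=c+bs+\sigma\|\theta\|\zeta ,
\end{equation}
where $\zeta\sim\mathcal N(0,1)$, the uniform sign $s$, and the training set are independent.
\end{mdframed}

\subsection{Comparison with the Core Classifier}

Let $t=\log(1/\lambda)$ and $\kappa=(1-\rho)/2$.
Let $\mathcal E$ be the event that each of the two groups $\{i:s_i=\pm1\}$ has at least $\kappa n$ members, so that $\PP(\mathcal E)\to1$.
The averages $\bar\xi_\pm$ of the $\xi_i$ over the two groups satisfy
\begin{equation}\label{eq:means}
\EE\big[\|\bar\xi_\pm\|^2\mid\mathcal E\big]\le\frac{\sigma^2d}{\kappa n}=\frac T\kappa .
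\end{equation}

\begin{lemma}\label{lem:compare}
We always have $\mathcal L(\hw)\le\lambda(t^2+2)/2$ and $\|\hw\|^2\le t^2+2$. On $\mathcal E$, for all small enough $\lambda$,
\[
c\pm b+\theta^\top\bar\xi_\pm\ \ge\ t-\log\frac{t^2+2}{\kappa}\ =\ (1-o(1))\,t .
\]
\end{lemma}

\begin{proof}
Since $\ell(t)\le e^{-t}=\lambda$, we have $\frac\lambda2\|\hw\|^2\le\mathcal L(\hw)\le\mathcal L(te_1)\le\lambda(t^2+2)/2$.
The quantity $\bar M=c\pm b+\theta^\top\bar\xi_\pm$ is the average margin of a group.
By Jensen's inequality, $\ell(\bar M)\le\mathcal L(\hw)/\kappa$, which is at most $1$ for small $\lambda$.
Hence $e^{-\bar M}=e^{\ell(\bar M)}-1\le2\ell(\bar M)\le\lambda(t^2+2)/\kappa$.
\end{proof}

\subsection{Order of the Dual Weights}

The equation $\nabla\mathcal L(\hw)=0$ reads
\begin{equation}\label{eq:dual}
\hw=\sum_i\alpha_iz_i,\qquad \alpha_i=\frac1{n\lambda(1+e^{M_i})} .
\end{equation}
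Its first coordinate gives $c=\sum_i\alpha_i>0$. So $p_i=\alpha_i/c$ is a probability vector, and
\[
B:=\frac bc=\gamma^2\sum_ip_is_i,\qquad \frac\theta c=\sum_ip_i\xi_i .
\]
For $\sigma>0$, let $G=(\xi_i^\top\xi_j)_{i,j}$ and $\delta=\|G/(\sigma^2d)-I_n\|_{\mathrm{op}}$.
Put $q_i=p_i-1/n$ and $V=n\|q\|^2$, so that $n\|p\|^2=1+V$. Since $\|\theta\|^2/c^2=p^\top Gp$,
\begin{equation}\label{eq:theta}
(1-\delta)\,T(1+V)\ \le\ \|\theta\|^2/c^2\ \le\ (1+\delta)\,T(1+V).
\end{equation}

\begin{lemma}\label{lem:order}
Let $r=\frac1n\sum_is_i$. If $r>0$, $\delta\le r^2/10$ and $\gamma^2\ge T>0$, then for any $\lambda>0$,
\[
\frac bc\ge\frac{rT}4
\qquad\text{and}\qquad
\frac{\sigma^2\|\theta\|^2}{b^2}\le\frac{40}{r^2}\cdot\frac nd .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, $p_i$ is a decreasing function of $M_i$. Therefore
\[
\sum_iq_iM_i=\frac1{2n}\sum_{i,j}(p_i-p_j)(M_i-M_j)\le0 .
\]
Let $\Delta=-\sum_iq_is_i$. Then $B=\gamma^2(r-\Delta)$, and $\Delta^2\le V$ by Cauchy--Schwarz.
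As $M_i/c=1+Bs_i+(Gp)_i$ and $\sum_iq_i=0$, the display says that $q^\top Gp\le B\Delta$.
Using $q^\top p=\|q\|^2$ and $\|q\|\le\|p\|$, we also have $q^\top Gp\ge\sigma^2d\,(\|q\|^2-\delta\|p\|^2)$. Thus
\begin{equation}\label{eq:key}
T\big(V-\delta(1+V)\big)\le B\Delta .
\end{equation}

If $\Delta\le r/2$, then $B\ge\gamma^2r/2\ge rT/2$.
If $\Delta>r/2$, then $V>r^2/4$, so $\delta(1+V)\le5\delta V/r^2\le V/2$.
Now \eqref{eq:key} gives $B\Delta\ge TV/2\ge T\Delta^2/2$, so $B\ge T\Delta/2$.
In both cases $B\ge rT/4$.

In particular $B>0$, so $\Delta<r\le1$. Adding $T$ to both sides of \eqref{eq:key} gives $(1-\delta)T(1+V)\le B+T$.
By \eqref{eq:theta}, $\|\theta\|^2/c^2\le2(B+T)\le10B/r$. Hence
\[
\frac{\sigma^2\|\theta\|^2}{b^2}\le\frac{10\sigma^2}{rB}\le\frac{40\sigma^2}{r^2T}=\frac{40}{r^2}\cdot\frac nd .\qedhere
\]
\end{proof}

To bound $\delta$ we use the following fact \citep[Corollary~5.35]{v12}.
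For $d\ge n$ and $u\ge0$, with probability at least $1-2e^{-u^2/2}$, all singular values of a $d\times n$ matrix with i.i.d.\ $\mathcal N(0,1)$ entries are within $\sqrt n+u$ of $\sqrt d$.
Taking $u=\sqrt n$ shows that, for $d\ge4n$,
\begin{equation}\label{eq:gauss}
\PP\Big(\delta\le4\sqrt{n/d}+4n/d\Big)\ge1-2e^{-n/2}.
\end{equation}

\subsection{Last Step (Proof of Theorem \ref{thm})}

Limits of random variables are in probability.

\paragraph{Proof of Part 0.}
A misclassified example has loss at least $\log2>1/2$.
So the fraction of such examples is at most $2\mathcal L(\hw)\le\lambda(t^2+2)\to0$.
By exchangeability, $\PP(\hy(x_i)\ne y_i)$ is the expectation of this fraction, for every $i$.

\paragraph{Proof of Part 1.}
Let $\sigma$ be bounded and $T\to0$.
Then $\theta^\top\bar\xi_\pm/t\to0$, by \eqref{eq:means} and $\|\theta\|^2\le t^2+2$.
Lemma~\ref{lem:compare} now gives
\[
c-|b|\ge(1-o_{\PP}(1))\,t,\qquad c^2+\hw_a^2+\|\theta\|^2\le t^2+2 .
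\]
These force $\hw/t\to e_1$ and $b/t\to0$.
By \eqref{eq:margins}, $yx^\top\hw/t\to1$, and all three limits follow.

Conversely, let $\sigma\to0$ and $T\ge T_0>0$ along a subsequence.
There $d/n=T/\sigma^2\to\infty$, so $\delta\to0$ by \eqref{eq:gauss}.
By \eqref{eq:theta}, $\|\theta\|^2\ge T_0c^2/2$ with probability tending to $1$, so $\hw/\|\hw\|\not\to e_1$.

\paragraph{Proof of Part 2.}
Let $d/n\to\infty$ and $\gamma^2\ge T\to\infty$; the last limit is automatic if $\sigma$ is bounded away from zero.
Then $r\to2\rho-1>0$, and $\delta\to0$ by \eqref{eq:gauss}.
So Lemma~\ref{lem:order} applies with probability tending to $1$. It gives $b>0$ and, by \eqref{eq:margins} and $a=sy$,
\[
\frac{a\,x^\top\hw}{b}=1+s\,\frac cb+s\,\frac{\sigma\|\theta\|}{b}\,\zeta\ \longrightarrow\ 1 .
\]
Hence $\PP(\hy(x)=a)\to1$.

Conversely, let $d\le Kn$ along a subsequence, and put $\tau=\sqrt{2K/\kappa}$.
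Given $\mathcal E$, Markov's inequality and \eqref{eq:means} show that $\|\bar\xi_-\|\le\sigma\tau$ with probability at least $1/2$.
For large $n$, Lemma~\ref{lem:compare} then gives $c-b+\sigma\|\theta\|\tau>0$.
By \eqref{eq:margins}, a test example with $s=-1$ and $\zeta\ge\tau$ then has $\hy(x)=y\ne a$.
Along the subsequence, therefore, $\PP(\hy(x)\ne a)\ge\frac14\PP(\zeta\ge\tau)-o(1)$. \qed

\section{Noisy Core and Spurious Features}\label{app:noisy}

This appendix and the next concern the scope of the statement. The proof above uses neither.

Let $x=(x_y,\gamma x_a,\epsilon)$, where $x_y\sim\mathcal N(y,\sigma_y^2)$ and $x_a\sim\mathcal N(a,\sigma_a^2)$ have independent noise.
At test time $a$ and $y$ are independent.
So every classifier errs on $y$ with probability at least $\PP(\zeta>1/\sigma_y)$, and on $a$ with probability at least $\PP(\zeta>1/\sigma_a)$.
Part 1 thus requires $\sigma_y\to0$, and part 2 requires $\sigma_a\to0$.
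Under these conditions the three probability limits persist, that of part 1 in the range $d=o(n)$, which includes fixed $d$.

\begin{proposition}
Let $n\to\infty$, and let $\lambda,\sigma_y,\sigma_a\to0$ at any rates.
Then the limit in part 0 and the equivalence in part 2 of Theorem~\ref{thm} hold. If $d=o(n)$, then $\PP(\hy(x)=y)\to1$.
\end{proposition}

\begin{proof}
Now $z_i=(g_i,\gamma h_i,\xi_i)$, with $g_i\sim\mathcal N(1,\sigma_y^2)$ and $h_i\sim\mathcal N(s_i,\sigma_a^2)$.
For fixed $u$, we have $\EE\mathcal L(\hw)\le\EE\mathcal L(ue_1)\to\ell(u)$.
Letting $u\to\infty$ gives $\EE\mathcal L(\hw)\to0$, and the limit in part 0 follows as before.

Homogeneous halfspaces in $\mathbb R^{d+2}$ have VC dimension $d+2$.
So the expected supremum of the gap between their empirical and true probabilities is at most an absolute constant times $\sqrt{(d+2)/n}$ \citep[Theorem~8.3.23]{v18}.
If $d=o(n)$, the error on a fresh example from the training distribution therefore tends to $0$.
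The test error is at most $1/(2(1-\rho))$ times as large.

For sufficiency in part 2, divide $\hw$ by $\sum_i\alpha_i$ and put $p=\alpha/\sum_i\alpha_i$.
Then $c=p^\top g$, $b=\gamma^2p^\top h$ and $\theta=\sum_ip_i\xi_i$.
Let $\bar g$ and $r$ be the averages of the $g_i$ and of the $h_i$, and let $\Delta=-q^\top h$, so that $b=\gamma^2(r-\Delta)$.
We have $\bar g\to1$ and $r\to2\rho-1$, and the empirical variance of the $h_i$ tends to $4\rho(1-\rho)<1$.
With probability tending to $1$, therefore, $0<r\le1$, $\Delta^2\le V$, and $c\,q^\top g=c(c-\bar g)\ge c^2/2-1$.
The inequality $q^\top(cg+bh+Gp)\le0$ now gives
\[
c^2/2+T\big(V-\delta'(1+V)\big)\le b\Delta,\qquad \delta'=\delta+1/T\to0 .
\]
This implies \eqref{eq:key} with $b,\delta'$ in place of $B,\delta$.
The rest of that proof, with $\theta$ in place of $\theta/c$, gives $b\ge rT/4$, $\Delta\le1$ and $\sigma\|\theta\|/b\to0$.
The display also gives $c^2\le2(b+T)$, so $c/b\to0$.
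Since $ax_a\to1$, we again have $a\,x^\top\hw/b\to1$.

For necessity, return to the unscaled $\hw$ and let $v=(\sigma_yc,\sigma_ab,\sigma\theta)$.
A minority test margin is $c-b+\|v\|\zeta$.
The average minority training margin is $c-b+v^\top\bar\eta$, where $\bar\eta$ is the average over that group of independent $\mathcal N(0,I_{d+2})$ vectors.
This average margin is positive with probability tending to $1$, by Jensen's inequality and $\mathcal L(\hw)\to0$.
As $\EE[\|\bar\eta\|^2\mid\mathcal E]\le(d+2)/(\kappa n)$, Markov's inequality finishes the argument as before.
\end{proof}

\section{Fitting All Training Examples at Once}\label{app:all}

Part 0, here and in the formula of \citet{bayat}, concerns each training example separately.
Under their hypotheses the simultaneous version is false.

\begin{proposition}
In Setup~\ref{setup}, let $\sigma=\gamma=1$ and $d=100n$.
There is a sequence $\lambda\to0^+$ with $\lambda\sqrt n\to\infty$ along which $\PP(M_i\ge0\text{ for all }i)\to0$.
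\end{proposition}

\begin{proof}
It suffices to treat each fixed $\lambda\in(0,1)$ and then let $\lambda$ decrease slowly enough. Constants may depend on $\lambda$.
Let $Z$ have rows $z_i$.
By \eqref{eq:gauss}, outside an event of probability $o(1)$ we have $\delta\le1/2$ and $\|Z\|_{\mathrm{op}}^2\le200n$.
Then $\sum_iM_i^2\le200n(t^2+2)$, so half of the margins are bounded by a constant.
By \eqref{eq:dual} and \eqref{eq:theta}, $c$ and $\|\theta\|$ are bounded below by a positive constant.

Let $w'$ minimize $\mathcal L$ with the loss of the first example deleted.
Strong convexity gives $\|\hw-w'\|\le\|z_1\|/(n\lambda)\to0$, and hence $\|Z\hw-Zw'\|\le R:=200/\lambda$.
Let $\mathcal A$ be the event that $\|w'\|\le C$, that $\|w'_\epsilon\|\ge1/C$, and that the negative parts of $(z_i^\top w')_{i\ge2}$ form a vector of norm at most $R$.
For a large constant $C$, the bounds above give $\PP(M_i\ge0\text{ for all }i)\le\PP(\mathcal A)+o(1)$.

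Both $w'$ and $\mathcal A$ are determined by $z_2,\dots,z_n$.
Given $\mathcal A$, the Gaussian part of $z_1$ therefore makes $z_1^\top w'\le-R-1$ with probability at least a constant $\beta>0$.
When both events occur, $M_1\le-1$, and at most $4R^2+1$ indices have $M_i\le-1$.
By exchangeability, this has probability at most $(4R^2+1)/n$.
Thus $\beta\,\PP(\mathcal A)\le(4R^2+1)/n+o(1)\to0$.
\end{proof}

\end{document}
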